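# CROSS-VALIDATION WITH UNKNOWN MARGINS: A SHARP ORACLE INEQUALITY WITH LOCAL GAUSSIAN REMAINDER

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In her discussion [19] of Koltchinskii's work on local Rademacher complexities [12], van de Geer shows that a second sample can take the place of these complexities in model selection. Her oracle inequality (Lemmas 4 and 5 in [19]) concerns bounded losses and has a leading constant larger than one. Its penalty is built from the margin functions of all the models.

Two questions remain. First, what can be done when the losses are unbounded and the margins are unknown and vary between models? Second, what is the right remainder? In [19], model $k$ is charged a weight $t_k$ with $\sum_k e^{-t_k}$ small. This ignores that the estimators may be strongly correlated, and that most of them may be far from competitive.

We construct a cross-validation rule which, for an ordered list of estimators, satisfies with high probability
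$$P\hat f_{\hat k}\le \min_k\{P\hat f_k+6s_k\}.$$
Here $s_k$ is a fixed point of the Gaussian width of the nearly best estimators among the first $k$. No margin condition is assumed, the covariances are unknown, and three moments suffice. The series $\sum_k e^{-t_k}$ is cut off after logarithmically many terms, so the weights may be taken constant. We also show that, for every covariance structure, $s_k$ is of the smallest possible order.

Parts of the first question have been answered before. Blanchard and Massart [7] show that hold-out adapts to one unknown margin function shared by all models. Unbounded losses are treated in [14, 17]. For nested models, Bartlett [6] obtains leading constant one from increasing upper bounds for the excess risks. Arlot and Bartlett [1] obtain adaptation to model-dependent margins for nested models with bounded losses, and show that it can fail without nesting. The remainders in these results reflect a union bound over the models. Bartl and Mendelson [4, 5] attain Gaussian widths under heavy tails for a single class whose $L_2$ distance is known up to constants. Here we need a separate remainder for each competitor, and we have to learn both the distances and the sets on which the widths are taken.

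Section 2 estimates differences of risks. Section 3 presents the rule and the main result, Theorem 1, and specializes it to margin conditions. Section 4 contains the lower bounds. We make no attempt to obtain small constants.

We use mostly the notation of [19]. Let $\mathcal F_1,\dots,\mathcal F_M\subset\mathcal F$ be classes of loss functions, and let $\bar f_k$ and $f_*$ minimize $Pf$ over $\mathcal F_k$ and $\mathcal F$. Let $\hat f_k\in\mathcal F_k$ be any estimators computed from a training sample, for instance empirical risk minimizers. Put
$$\mathcal E_*(f):=P(f-f_*),\qquad \mathcal E_k:=P(\hat f_k-\bar f_k),\qquad \sigma^2(f):=Pf^2-(Pf)^2 .$$
We condition throughout on the training sample, and observe an independent i.i.d. sample of size $2n$ from $P$. Write $[k]:=\{1,\dots,k\}$ and
$$\mu_k:=P\hat f_k,\qquad h_{jk}:=\hat f_j-\hat f_k,\qquad \sigma_{jk}:=\sigma(h_{jk}).$$
Fix $1\le t_1\le\dots\le t_M$, and let $T_k:=t_k+3\log k$ and $T:=T_M$. The letter $L$ denotes a numerical constant that may change between occurrences.

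Let $G$ be a centered Gaussian vector with $\mathbf E(G_j-G_k)^2=\sigma_{jk}^2/n$. For nonempty $A\subset[k]$, define
$$w(A):=\mathbf E\max_{j\in A}G_j,\qquad D(A):=\max_{i,j\in A}\sigma_{ij},$$
$$W_k(A):=w(A)+D(A)\sqrt{\frac{t_k}{n}}+\frac{KT_k}{n},\tag{1}$$
with $K$ as in Condition BM below. Note that $W_k(A)$ is nondecreasing in both $k$ and $A$. The nearly best estimators among the first $k$ form the sets
$$A_k(u):=\Big\{j\le k:\ \mu_j\le\min_{i\le k}\mu_i+u\Big\},$$
and our remainder is
$$s_k:=\min\{s\ge0:\ W_k(A_k(u))\le cu\ \text{ for all }u\ge s\}.\tag{2}$$
The numerical constant $c$ is fixed in Section 3, and the minimum exists by right continuity. This is a Gaussian version of the fixed point in [12], taken over the list of estimators.

CONDITION BM. *For a known $K\ge0$ and some $\kappa\ge0$, each $h=h_{jk}$ has finite variance and satisfies*
$$\big\|(|h-Ph|-K)_+\big\|_{L_3(P)}\le\kappa\,\sigma(h).$$

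The uniform bound $|f-f_*|\le1$ (Condition B in [19]) gives $K=4$ and $\kappa=0$. The case $K=0$ is equivalence of the centered $L_3$ and $L_2$ norms, which allows polynomial tails.

CONDITION S. *We have $n\ge10^7\,(T+\kappa^6T^4/t_1^3)$.*

Thus, for moderate weights, $\log M$ may be of order $n$ for bounded losses and of order $n^{1/4}$ in general.

The following lemma combines known results.

LEMMA 1. *Let $\mathcal G=-\mathcal G$ be a finite class with $|g-Pg|\le b$ and $\sigma(g)\le v$ for all $g\in\mathcal G$. Let $Z$ be the centered Gaussian process on $L_2(P)$ with covariance $\mathrm{Cov}_P/n$, and $P_n$ the empirical measure of $n$ observations. Then, with probability at least $1-e^{-t}$,*
$$\max_{\mathcal G}\,(P_n-P)g\le L\Big\{\mathbf E\max_{\mathcal G}Z(g)+v\sqrt{\frac tn}+\frac{b(t+\log|\mathcal G|)}{n}\Big\}.$$

PROOF. By Bernstein's inequality,
$$\mathbf P\big(|(P_n-P)(g-g')|\ge u\big)\le2\exp\{-\min(u^2/d_2^2,\ u/d_1)\},$$
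where $d_2=2\sigma(g-g')/\sqrt n$ and $d_1=(3b/n)1\{g\ne g'\}$. A centered process with such increments has expected maximum at most $L\{\gamma_2(\mathcal G,d_2)+\gamma_1(\mathcal G,d_1)\}$ ([18], Theorem 1.2.7). The majorizing measure theorem ([18], Theorem 2.1.1) gives $\gamma_2(\mathcal G,d_2)\le L\,\mathbf E\max Z(g)$. Taking trivial partitions until $2^{2^\ell}\ge|\mathcal G|$, and singletons afterwards, gives $\gamma_1(\mathcal G,d_1)\le Lb\log|\mathcal G|/n$. Finally, by Bousquet's inequality [8], with probability at least $1-e^{-t}$ the maximum is at most twice its mean plus $v\sqrt{2t/n}+4bt/(3n)$. □

**2. Comparing possibly unbounded losses.** We use the first $n$ observations to estimate locations and scales, and the other $n$ to compute clipped means. This division is familiar from robust mean estimation [15].

Let $j<k$. From the first half, form $V_k:=\lceil200T_k\rceil$ disjoint blocks of length $m_k:=\lfloor n/V_k\rfloor$. Let $q^{(1)}_{jk}\le q^{(2)}_{jk}\le q^{(3)}_{jk}$ be the empirical quartiles of the block means of $h_{jk}$, and put
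$$\hat\sigma_{jk}:=2\sqrt{m_k}\,\big(q^{(3)}_{jk}-q^{(1)}_{jk}\big),\qquad \eta_k:=80K/\sqrt{m_k}.$$
Under Condition S we have $m_k\ge n/(402T_k)\ge\max(9,\,80^2\kappa^6)$. In particular, $\eta_k\le LK\sqrt{T_k/n}$.

LEMMA 2. *Assume Conditions BM and S. There is an event $E_0$, determined by the first half and of probability at least $1-e^{-t_1}$, on which for all $j<k$,*
$$|q^{(2)}_{jk}-Ph_{jk}|\le\sigma_{jk},\qquad \hat\sigma_{jk}/12\le\sigma_{jk}\le\hat\sigma_{jk}+\eta_k .$$

PROOF. For a given pair, let $F$ and $\hat F$ be the true and empirical distribution functions of the block means. The Dvoretzky–Kiefer–Wolfowitz inequality [16] gives
$$\mathbf P(\|\hat F-F\|_\infty>1/20)\le2e^{-V_k/200}\le2e^{-T_k}.$$
Since $2\sum_k(k-1)k^{-3}<1$, we can let $E_0$ be the event that $\|\hat F-F\|_\infty\le1/20$ for all pairs.

Fix a pair and drop the indices. We may suppose $\sigma>0$. By Chebyshev's inequality and $1/9+1/20<1/4$, all three quartiles lie within $3\sigma/\sqrt m$ of $Ph$. This proves the first claim and $\hat\sigma\le12\sigma$.

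For the last claim, suppose $\sigma>\eta$. Splitting $|h-Ph|$ at $K$ gives
$$P|h-Ph|^3\le4K\sigma^2+4\kappa^3\sigma^3 .$$
The Berry–Esseen inequality holds with constant $1/2$ [13]. Hence $F$ is uniformly within $2(K/\sigma+\kappa^3)/\sqrt m\le1/20$ of the $N(Ph,\sigma^2/m)$ distribution function. The interval $[q^{(1)},q^{(3)}]$ has empirical mass at least $1/2$, and therefore normal mass at least $3/10$. Its length is then at least $0.3\sqrt{2\pi}\,\sigma/\sqrt m$, so $\hat\sigma\ge\sigma$. □

Now choose the covariance matrix of a centered Gaussian vector $\hat G$ so that
$$\sigma'_{jk}:=\{n\,\mathbf E(\hat G_j-\hat G_k)^2\}^{1/2}\in[\hat\sigma_{jk}/12,\ \hat\sigma_{jk}+\eta_k]\qquad\forall j<k.$$
These constraints define a closed convex set of matrices, which is nonempty on $E_0$. We take its element of least Euclidean norm, and take $\hat G=0$ if the set is empty. Define $\hat W_k(A)$ by (1), with $\hat G$ and $\sigma'_{jk}$ in place of $G$ and $\sigma_{jk}$.

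Next, let
$$\lambda:=\sqrt{nt_1}/T,\qquad \tau_{jk}:=K+(1+\lambda)(\hat\sigma_{jk}+\eta_k).$$
For $j<k$, let $g_{jk}$ be $h_{jk}$ clipped to the interval $q^{(2)}_{jk}\pm\tau_{jk}$, and let $\hat\Delta_{jk}$ be the mean of $g_{jk}$ over the second half. Set $\hat\Delta_{kj}:=-\hat\Delta_{jk}$ and $\hat\Delta_{kk}:=0$. None of these quantities involves $\kappa$.

LEMMA 3. *Assume Conditions BM and S. There is a numerical constant $L_0\ge1$ such that on $E_0$, for every $k$ and every nonempty $A\subset[k]$:*

(i) $W_k(A)/L_0\le\hat W_k(A)\le L_0W_k(A)$;

(ii) *given the first half, with probability at least $1-e^{-t_k}$,*
$$\max_{i,j\in A}|\hat\Delta_{ij}-(\mu_i-\mu_j)|\le L_0W_k(A).$$

PROOF. For $i,j\le k$ we have $\sigma'_{ij}\le12\sigma_{ij}+\eta_k$. Let the $\xi_j$ be independent standard normal variables, independent of $G$. The increments of $\hat G$ on $[k]$ then have no larger variance than those of $17G_j+\eta_k\xi_j/\sqrt n$. By the Sudakov–Fernique inequality,
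$$\mathbf E\max_A\hat G_j\le17w(A)+\eta_k\sqrt{2\log k/n}.$$
As $\eta_k\sqrt{T_k/n}\le LKT_k/n$, we get $\hat W_k(A)\le LW_k(A)$. We also have $\sigma_{ij}\le12\sigma'_{ij}+\eta_k$, so the same argument gives the converse. This proves (i).

For (ii), fix $i<j$ in $A$ and drop the indices. If $\sigma=0$ the estimate is exact, so let $\sigma>0$. Condition S gives $\lambda\ge\kappa^3T/t_1$. Put $Y:=(|h-Ph|-K)_+$ and $\rho:=h-g$. The clipping interval contains the interval $Ph\pm(K+\lambda\sigma)$, so $|\rho|\le Y1\{Y>\lambda\sigma\}$. Hence
$$P\rho^2\le\frac{\kappa^3\sigma^2}{\lambda}\le\frac{\sigma^2t_1}{T},\qquad P|\rho|\le\frac{\kappa^3\sigma}{\lambda^2}\le\sigma\sqrt{\frac{t_1}{n}}.\tag{3}$$

We next bound $\tau$. Condition BM implies $\sigma\le K+\kappa\sigma$. So $\sigma\le2K$ if $\kappa\le1/2$, while $\lambda\ge1/8$ otherwise. In both cases $\sigma\le2K+8\lambda\sigma$. Moreover $(1+\lambda)\eta\le LK$, because $(1+\lambda)\sqrt{T/n}\le2$. Thus $\tau\le L(K+\lambda\sigma)$.

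Apply Lemma 1 with $t=t_k$ to $\mathcal G=\{\pm g_{ij}:i<j\text{ in }A\}$, which has at most $k^2$ elements. Clipping does not increase the variance, so we may take $v=D(A)$ and $b=L(K+\lambda D(A))$. Then
$$b(t_k+2\log k)/n\le L\big\{KT_k/n+D(A)\sqrt{t_1/n}\big\}.$$
Since $Z(g)=Z(h)-Z(\rho)$, the first bound in (3) yields
$$\mathbf E\max_{\mathcal G}Z(g)\le2w(A)+D(A)\sqrt{\frac{4t_1\log k}{Tn}}\le2W_k(A).$$
Adding the bias, which is controlled by the second bound in (3), completes the proof. □

**3. Model selection.** Fix
$$\hat c:=\frac1{24L_0^2},\qquad c:=\frac1{48L_0^3}.$$
Let $\hat A_k(u):=\{j\le k:\hat\Delta_{jk}\le u\}$, and define
$$\hat s_k:=\min\Big\{s\ge\max_{j\le k}\hat\Delta_{kj}:\ \hat W_k(\hat A_k(u))\le\hat cu\ \text{ for all }u\ge s\Big\}.$$
Thus $\hat s_k$ is small when $\hat f_k$ appears nearly best among its predecessors, and its apparent rivals have small width.

The rule is as follows. *Retain the indices $k$ with $\hat s_k<\hat s_{k'}$ for all $k'>k$. Let the first retained index be the current choice, and visit the others in increasing order. At $k$, replace the current choice $i$ by $k$ if*
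$$\hat\Delta_{ik}>\hat s_k .$$
*Let $\hat k$ be the final choice.*

Passing through a list and accepting only significant improvements is an idea of Audibert ([2], Algorithm 1). The induction over scales below follows Koltchinskii's comparison of true and empirical minimal sets [12]. The additional point is to center all the true sets at the risk of the oracle. They can then be covered by one increasing chain, and no union bound over $k$ is needed in the main term.

For $\delta>0$, let
$$N(\delta):=\min\Big\{M,\ 2+\Big\lceil\log_2^+\frac{W_M([M])}{c\delta}\Big\rceil\Big\},$$
and let $N(0):=M$.

THEOREM 1. *Assume Conditions BM and S, and let $\delta\ge0$. With probability at least $1-\sum_{i\le N(\delta)}e^{-t_i}$,*
$$P\hat f_{\hat k}\le\min_{j\le k}P\hat f_j+6(s_k\vee\delta)\qquad\forall k\le M.\tag{4}$$

PROOF. The rule does not depend on $\delta$, so the case $\delta=0$ follows by letting $\delta\downarrow0$. Let $\delta>0$, and let $k_*$ be the smallest index minimizing the right-hand side of (4). If $j$ minimizes $\mu$ over $[k]$, then $A_j(u)\subset A_k(u)$ and hence $s_j\le s_k$. It follows that $k_*$ minimizes $\mu$ over $[k_*]$. Subtracting a constant, assume $\mu_{k_*}=0$, and write $s:=s_{k_*}\vee\delta$. We have to show that $\mu_{\hat k}\le6s$.

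*The event.* For $k\ge k_*$ and $\ell=0,1,\dots$, let
$$B_k(u):=\{j\le k:\mu_j\le u\},\qquad u_\ell:=2^\ell s.$$
Call $(k,\ell)$ *regular* if
$$W_k(B_k(u_{\ell'}))\le\frac{u_{\ell'}}{8L_0}\qquad\forall\ell'\ge\ell .$$
By (2), $(k_*,0)$ is regular. Let $k(\ell)$ be the largest $k$ for which $(k,\ell)$ is regular. It is nondecreasing in $\ell$. Let $\ell_1$ be the first $\ell$ with $u_\ell\ge8L_0W_M([M])$. Every pair $(k,\ell)$ with $\ell\ge\ell_1$ is regular.

Put $J_\ell:=B_{k(\ell)}(u_\ell)$ for $\ell<\ell_1$, and $J_\ell:=[M]$ for $\ell\ge\ell_1$. These sets are nonrandom and increasing, and $W_{\max J_\ell}(J_\ell)\le u_\ell/(8L_0)$. Apart from a possible singleton, there are at most $N(\delta)-1$ distinct sets among them. The $i$th of these has at least $i+1$ elements, so its largest element is at least $i+1$. By Lemmas 2 and 3, with the stated probability $E_0$ holds and
$$|\hat\Delta_{ij}-(\mu_i-\mu_j)|\le u_\ell/8\qquad\forall i,j\in J_\ell,\ \forall\ell .$$
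We work on this event from now on.

If $(k,\ell)$ is regular and $i,j\le k$, then $i,j\in J_{\ell'}$ for the first $\ell'\ge\ell$ with $u_{\ell'}\ge\mu_i\vee\mu_j$. Therefore
$$|\hat\Delta_{ij}-(\mu_i-\mu_j)|\le\tfrac14\max(u_\ell,\mu_i,\mu_j).\tag{5}$$

*The oracle has a small $\hat s$.* Use (5) with $(k_*,0)$. For $j\le k_*$ we have $\mu_j\ge0$, so
$$\hat\Delta_{k_*j}\le-\mu_j+\tfrac14(s\vee\mu_j)\le s.$$
If $u\ge s$ and $\mu_j>2u$, then $\hat\Delta_{jk_*}\ge3\mu_j/4>u$. Thus $\hat A_{k_*}(u)\subset A_{k_*}(2u)$, and $\hat W_{k_*}(\hat A_{k_*}(u))\le2L_0cu=\hat cu$. Hence
$$\hat s_{k_*}\le s.\tag{6}$$

*Later values of $\hat s$ control the errors.* Let $k\ge k_*$ and $v_k:=\max(s,\hat s_k,-\mu_k)$. We claim that $(k,\ell)$ is regular whenever $u_\ell\ge v_k$. This is true for $\ell\ge\ell_1$, and we proceed downwards. Suppose that $(k,\ell+1)$ is regular and $u_\ell\ge v_k$. For $j\in B_k(u_\ell)$, (5) and $-\mu_k\le u_\ell$ give
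$$\hat\Delta_{jk}\le u_\ell-\mu_k+\tfrac14\max(2u_\ell,\mu_k)\le3u_\ell .$$
So $B_k(u_\ell)\subset\hat A_k(3u_\ell)$. Since $3u_\ell\ge\hat s_k$,
$$W_k(B_k(u_\ell))\le L_0\hat W_k(\hat A_k(3u_\ell))\le3L_0\hat cu_\ell=\frac{u_\ell}{8L_0},$$
which proves the claim.

The first $\ell$ with $u_\ell\ge v_k$ has $u_\ell\le2v_k$. By (5), for all $k\ge k_*$,
$$|\hat\Delta_{ij}-(\mu_i-\mu_j)|\le\tfrac12\max(v_k,\mu_i,\mu_j)\qquad\forall i,j\le k.\tag{7}$$
It follows that
$$\mu_k\le2(s\vee\hat s_k)\qquad\forall k\ge k_*.\tag{8}$$
Indeed, otherwise (7) would give $\hat s_k\ge\hat\Delta_{kk_*}\ge\mu_k/2>\hat s_k$.

*The pass through the list.* Let $k_0$ be the largest index with $\hat s_{k_0}\le s$. By (6) it exists and $k_0\ge k_*$. It is retained, and $\mu_{k_0}\le2s$ by (8).

Let $i$ be the current choice just after $k_0$ has been visited. We show that $\mu_i\le6s$. This is clear if $i=k_0$. If $i\ne k_0$, then $\hat\Delta_{ik_0}\le s$, and (7) gives
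$$\mu_i\le s+\mu_{k_0}+\tfrac12\max(s,|\mu_{k_0}|,\mu_i).$$
Suppose $\mu_i>6s$. The maximum is then either $\mu_i$ or $-\mu_{k_0}$. In the first case $\mu_i\le2s+2\mu_{k_0}\le6s$, and in the second $\mu_i\le s$. Both are contradictions.

Finally, let the current choice $i$ have $\mu_i\le6s$, and let $k>k_0$ have $\mu_k>6s$. Then $v_k=\hat s_k>s$, and by (7) and (8),
$$\hat\Delta_{ik}\le\mu_i-\mu_k+\tfrac12\max(\hat s_k,\mu_k)\le\hat s_k .$$
So such a $k$ is never accepted, and $\mu_{\hat k}\le6s$. □

Under Condition B we have $s_k\ge4/(cn)$ and $W_M([M])\le4$. Taking $\delta=4/(cn)$ and $t_k\equiv t$, we obtain the remainder $6s_k$ with probability at least $1-(3+\log_2n)e^{-t}$. The number of models then enters the bound only through the width and the term $KT_k/n$.

For example, consider a fine grid on a tuning path, with $\sigma_{jk}\le|j-k|/M$. Summing successive increments gives $w([M])\le n^{-1/2}$. The remainder is at most $L\{\sqrt{t/n}+(t+\log M)/n\}$, whereas a union bound over the grid gives the order $\sqrt{(t+\log M)/n}$.

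We now turn to margin conditions. A margin function $\phi$ is convex and nondecreasing on $[0,\infty)$ with $\phi(0)=0$. Its conjugate is $\phi^*(z):=\sup_{y\ge0}\{yz-\phi(y)\}$.

COROLLARY 1. *Assume Conditions BM and S. With probability at least $1-\sum_ke^{-t_k}$, the following holds for all $k$ and all $0<\varepsilon\le1$. If a function $f^\circ$ and a margin function $\phi$ satisfy*
$$P(\hat f_j-f^\circ)\ge\phi[\sigma(\hat f_j-f^\circ)]\qquad\forall j\le k,$$
*then*
$$P(\hat f_{\hat k}-f^\circ)\le(1+\varepsilon)\min_{j\le k}P(\hat f_j-f^\circ)+R_k(\phi),$$
*where*
$$R_k(\phi):=\varepsilon\phi^*\Big(L\sqrt{\frac{T_k}{n\varepsilon^2}}\Big)+\frac{LKT_k}{n}.$$

PROOF. For $A\subset[k]$ we have $w(A)\le D(A)\sqrt{2\log k/n}$, and so $W_k(A)\le D(A)\sqrt{2T_k/n}+KT_k/n$. Let $e_k:=\min_{j\le k}P(\hat f_j-f^\circ)$. For $j\in A_k(u)$ and $z>0$,
$$z\,\sigma(\hat f_j-f^\circ)\le e_k+u+\phi^*(z).$$
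With $z=24\sqrt{2T_k/n}/(c\varepsilon)$, this gives
$$W_k(A_k(u))\le\frac{c\varepsilon}{12}\{e_k+u+\phi^*(z)\}+\frac{KT_k}{n}.$$
Hence $s_k\le\varepsilon\{e_k+\phi^*(z)\}/11+12KT_k/(11cn)$. Apply Theorem 1 with $\delta=0$. □

To compare with [19], let $\sum_ke^{-t_k}\le1$ and order the models by their weights. Then $\log k\le t_k$, so $T_k\le4t_k$. Under Condition B, models with $T_k>10^{-7}n$ may be discarded, since for them the corollary is trivial once $L$ is large. Countable families are therefore covered.

Condition C in [19] states that $\mathcal E_*(f)\ge\phi[\sigma(f-f_*)]$ on $\mathcal F$. Under this margin condition alone, we get
$$\mathcal E_*(\hat f_{\hat k})\le\min_k\big\{(1+\varepsilon)[\mathcal E_*(\bar f_k)+\mathcal E_k]+R_k(\phi)\big\}.$$
Up to numerical constants, this implies the inequality of [19], whose penalty is at least $(1-\varepsilon)\mathcal E_k$ on the event considered there. For nested models, $\phi$ may be replaced by a margin function valid on $\mathcal F_k$ only, which is the adaptation studied in [1].

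Condition $\{C(k)\}$ in [19] states that $P(f-\bar f_k)\ge\phi_k[\sigma(f-\bar f_k)]$ on $\mathcal F_k$. If $\mathcal F_1\subset\mathcal F_2\subset\cdots$, this margin condition alone gives
$$\mathcal E_*(\hat f_{\hat k})\le\min_k\big\{\mathcal E_*(\bar f_k)+(1+\varepsilon)\mathcal E_k+R_k(\phi_k)\big\}.$$
The same rule achieves all these bounds, without knowing $\phi$, $\phi_k$ or $\varepsilon$.

**4. Lower bounds.** Let the observations be $N(\mu,\Sigma)$ vectors in $\mathbb R^M$, and let $\hat f_k(x)=x_k$. Condition BM holds with $K=0$ and $\kappa=2$. We take $t_k\equiv t\ge3$ and write $W$ for $W_k$. A *rule* is now any choice of an index based on $2n$ observations. It may be randomized, and it may use $\Sigma$.

Minimax selection in this model is studied in [11]. Gaussian-width lower bounds for estimating a mean appear in [9], and attainable comparator-dependent bounds in online learning are described in [10]. The proof below uses two classical devices, a two-point test and a Gaussian prior.

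LEMMA 4. *Let $\Sigma$ be arbitrary, let $A\subset[M]$ have $D(A)>0$, and let $R>0$. For every rule $\tilde k$ there is a $\mu$, with $\mu_j\ge\min_A\mu+R$ for all $j\notin A$, such that*
$$\mathbf P_\mu\Big(\mu_{\tilde k}>\min_A\mu+\frac{W(A)}{1000}\Big)>e^{-t}.$$

PROOF. As $W$ is proportional to $n^{-1/2}$, it suffices to treat $n$ observations with $600$ in place of $1000$. By sufficiency, we may suppose that the rule sees only $\mu+G$, where $G\sim N(0,\Sigma/n)$, and independent randomization. Write $w:=w(A)$ and $d:=D(A)/\sqrt n$, so that $W(A)=w+d\sqrt t$.

Suppose first that $w\le250d\sqrt t$. Choose $i,j\in A$ with $\sigma_{ij}=D(A)$. Put $\theta:=\mathbf E[G(G_i-G_j)]/d$, so that $\theta_i-\theta_j=d$, and consider
$$\mu^\pm:=R'1_{\{i,j\}^c}\pm a\theta,\qquad a:=\sqrt t/2.$$
For large $R'$, both vectors have the required separation. Moreover, every choice other than $j$ loses at least $ad$ under $\mu^+$, and every choice other than $i$ loses at least $ad$ under $\mu^-$. Testing $\mu^+$ against $\mu^-$ is equivalent to testing $N(a,1)$ against $N(-a,1)$. With $\bar\Phi$ the standard normal tail, one of the two error probabilities is therefore at least
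$$\bar\Phi(a)\ge(2\pi)^{-1/2}e^{-(a+1)^2/2}\ge e^{-t/4-2}>e^{-t}.$$
Since $ad\ge W(A)/502$, this settles the first case.

Suppose now that $w>250d\sqrt t$. Draw $\mu=R'1_{A^c}-G'$, where $G'$ is an independent copy of $G$. Put
$$H:=(G'-G)/2,\qquad H':=(G'+G)/2 .$$
These vectors are independent, each is distributed as $G/\sqrt2$, and $G'=H+H'$. The rule sees only $H$. Fix $j_0\in A$. By Gaussian concentration, each of the inequalities
$$\max_{j\in A}(G'_j-G'_{j_0})\ge w-3d,\qquad\max_{j\in A}(H_j-H_{j_0})\le w/\sqrt2+3d$$
fails with probability at most $e^{-9/2}$. As $H'$ is independent of $\tilde k$, the event that $\tilde k\in A$ and $H'_{\tilde k}-H'_{j_0}>3d$ also has probability at most $e^{-9/2}$. Outside these three events, a choice $\tilde k\in A$ satisfies
$$\mu_{\tilde k}-\min_A\mu=\max_AG'-G'_{\tilde k}\ge(1-2^{-1/2})w-9d\ge w/4\ge W(A)/8 .$$
For large $R'$, with probability at least $0.99$ all coordinates of $\mu$ outside $A$ exceed $\min_A\mu$ by at least $R\vee w$. So with joint probability at least $0.95$, the separation holds and the loss is at least $W(A)/8$. By Fubini's theorem, some fixed $\mu$ has the required properties. □

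THEOREM 2. *Let $\Sigma$ be any covariance matrix, and assume Condition S in the statements about $\hat k$.*

(i) *Let $\mu^0$ and $k$ be such that $s:=s_k(\mu^0)>0$. Let $\Theta$ be the set of $\mu$ with $A_k(u;\mu)\subset A_k(u;\mu^0)$ for all $u\ge s$. Then*
$$\sup_{\mu\in\Theta}\mathbf P_\mu\Big(\mu_{\hat k}>\min_{j\le k}\mu_j+6s\Big)\le N(s)e^{-t},$$
*whereas every rule $\tilde k$ has*
$$\sup_{\mu\in\Theta}\mathbf P_\mu\Big(\mu_{\tilde k}>\min_{j\le k}\mu_j+\frac{cs}{1000}\Big)>e^{-t}.$$

(ii) *Suppose that for numbers $r_k\ge0$, some rule satisfies*
$$\mathbf P_\mu\big(\mu_{\tilde k}\le\min_k\{\mu_k+r_k\}\big)\ge1-e^{-t}\qquad\forall\mu .$$
*Number the models so that $r_1\le\dots\le r_M$, and let $\delta\ge0$. Then, with probability at least $1-N(\delta)e^{-t}$,*
$$P\hat f_{\hat k}\le\min_k\{P\hat f_k+Lr_k\}+6\delta .$$
*This holds for every $P$, Gaussian or not, that has the same $\sigma_{jk}$ and satisfies Conditions BM and S with $K=0$.*

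PROOF. On $\Theta$ we have $s_k(\mu)\le s$, so the upper bound in (i) is Theorem 1 with $\delta=s$. Let $A:=A_k(s;\mu^0)$. The minimality of $s$ and the monotonicity of $W$ imply $W(A)\ge cs$. Apply Lemma 4 with $R>\max\mu^0-\min\mu^0$. For the resulting $\mu$, we have $A_k(u;\mu)\subset A$ when $u<R$, while $A_k(u;\mu^0)=[k]$ when $u\ge R$. Hence $\mu\in\Theta$, which proves (i).

For (ii), note that $\min_j\{\mu_j+r_j\}\le\min_{j\le k}\mu_j+r_k$. Lemma 4 with $A=[k]$ therefore gives $r_k\ge W([k])/1000$; this is trivial if $D([k])=0$. On the other hand, $s_k\le W([k])/c$ for every risk vector. Now apply Theorem 1. □

Part (i) says that $s_k$ is the minimax remainder over the problems whose minimal sets are no larger than the given ones. Part (ii) bears on the role of nesting raised in [1]. In this model, any list of remainders that can be attained at all is attained, up to a constant and the factor $N(\delta)$ in the probability, by choosing an order and applying one fixed rule.

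The dependence on $N(\delta)$ cannot be removed. Let the first coordinate have variance zero, and let the others be independent with variances $4^k$. Then $s_k\le L2^k\sqrt{t/n}$ for all $\mu$, and $N(\sqrt{t/n})=M$. Suppose that a rule attains the remainders $r_k=a2^k\sqrt{t/n}$, with $a>0$, with failure probability at most $p\le1/2$ for all $\mu$. Take $\mu_1=0$ and $\mu_k=2r_k$ for $k\ge2$. The rule must then choose $1$, and it must choose $k$ if the sign of $\mu_k$ is reversed. By the Neyman–Pearson lemma, under the first vector it chooses each $k\ge2$ with probability at least $\bar\Phi(4a\sqrt{2t})$. Thus $(M-1)\bar\Phi(4a\sqrt{2t})\le p$, and $a^2t$ must grow at least like $\log M$.

Nor can Condition BM be weakened to finite variances, by the argument of Bahadur and Savage [3]. Take $M=2$, $t_1=t_2=3$, any $K$, and $a>6KT/(cn)$. If $\hat f_2-\hat f_1\equiv-a$, then (4) with $\delta=0$ forces the choice $2$. If this difference is changed to $2a/p$ on a set of probability $p$, then (4) forces the choice $1$. The two sample distributions are within total variation distance $2np$, which can be made arbitrarily small.

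Some matters remain open. The lower bounds concern $K=0$, and we do not claim that the term $KT_k/n$, or the power $T^4$ in Condition S, is best possible. Also, the constants in the rule are universal but conservative. The practical calibration of constants, which is one of the concerns of [19], is not settled here.
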